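# Adaptive Linear Queries Cost a Polynomial Factor When Private Curators Communicate in Public

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolov and Tang recently showed that one trusted curator can privately answer adaptively chosen linear queries almost as accurately as an offline factorization mechanism. We determine how much of this guarantee survives when the data is split among $s$ curators. The curators may interact arbitrarily, but a computationally unbounded analyst sees all their messages.

For $m$ adaptive counting queries on a universe of size $N$, with datasets of unbounded size, the optimal error under $(\varepsilon,\delta)$-differential privacy is
$$\tilde\Theta\Big(\tfrac{\sqrt s}{\varepsilon}\min\{\sqrt m,\;N,\;\sqrt{sN}\}\Big),$$
whereas $\tilde O(\sqrt{sN}/\varepsilon)$ suffices for oblivious queries. Here $\varepsilon\le1$, $0<\delta\le\varepsilon^2/N$, and $s,m,N$ exceed an absolute constant. The lower bound uses only one adaptive query. For $N\ge s$ and $m\ge sN$, it shows that adding up independent copies of the Nikolov–Tang mechanism is optimal up to polylogarithmic factors.

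Under the same assumptions, the optimal competitive ratio against the distributed factorization mechanism is $\tilde\Theta(\min\{\sqrt s,\sqrt N,m^{1/4}\})$. We also find the optimal error for every bound on the dataset sizes, including the local model. Finally, under pure local privacy with $\varepsilon\le1/6$, answering $m\gg\varepsilon^2sN$ adaptive queries from any finite family is as hard as answering the whole family at once.

## 1 Introduction

Differential privacy [DMNS06] limits what an analysis can reveal about any one record. We call two datasets neighboring if they differ by the insertion or deletion of one record.

**Definition 1.1 (Differential privacy).** Distributions $P,P'$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(S)\le e^\varepsilon P'(S)+\delta$ and $P'(S)\le e^\varepsilon P(S)+\delta$ for all events $S$. A mechanism is *$(\varepsilon,\delta)$-differentially private* if its outputs on any two neighboring datasets are $(\varepsilon,\delta)$-indistinguishable.

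An analyst can supply queries all at once (*offline*), one at a time from a fixed list (*oblivious*), or one at a time in response to what it has seen (*adaptive*). Nikolov and Tang [NT26] proved that, for linear queries on large datasets, these three settings have the same optimal error up to polylogarithmic factors.

Their mechanism is run by one curator who holds every record. Often there is no such party, and each hospital, agency or individual protects its own data. The offline and oblivious mechanisms extend directly to this situation. We show that the adaptive guarantee does not, and we determine the loss.

### Linear Queries with Several Curators

There are $s$ curators. Curator $i$ holds a dataset $X_i$ of at most $k$ records from a universe $\mathcal U$ of size $N$, with histogram $h_i\in\mathbb Z_{\ge0}^N$. We allow $k=\infty$. The case $k=1$ is the *local model*.

A *linear query* is a vector $q\in\mathbb R^N$, and its answer on $X=(X_1,\dots,X_s)$ is $q(X)=\sum_i\langle q,h_i\rangle$. It is a *counting query* if $q\in\{0,1\}^N$. We write $Q$ for the matrix whose rows are the $m$ queries asked.

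After each query the curators exchange any number of public messages, which determine the answer. The whole transcript must be private, and an adaptive analyst may use all of it. Section 2.3 gives the formal model.

### Factorization Mechanisms

Given a factorization $Q=LR$, each curator can publish $Rh_i$ with Gaussian noise. Summing these vectors and multiplying by $L$ answers the queries. The noise terms are independent, so the best factorization has error
$$\tilde O\big(\gamma_2(Q)\sqrt s/\varepsilon\big),\tag{1}$$
where $\gamma_2$ is the factorization norm [ENU20]. The factor $\sqrt s$ is needed even for a single count [BNO08, CSS12]. The online factorization of Nikolov, Tang and Ullman [NTU26] achieves (1) for oblivious counting queries.

The adaptive mechanism of [NT26] keeps a public estimate, tests each query against it privately, and leaves small errors uncorrected. If each curator runs a copy, those errors may all point the same way. The resulting guarantee is only $\tilde O(\gamma_2(Q)\,s/\varepsilon)$. We ask whether a better mechanism, or cooperation among the curators, can restore (1).

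### Our Results

Theorems 1.2–1.4 assume that $\varepsilon\le1$, that $\delta\le\varepsilon^2/N$, and that $s,m,N$ exceed an absolute constant. The upper bounds also need $\delta>0$. Define
$$\alpha^\star=\min\left\{\frac{\sqrt{sm}}{\varepsilon},\ \frac{N\sqrt s}{\varepsilon},\ \frac{s\sqrt N}{\varepsilon},\ s\sqrt{\frac k\varepsilon},\ sk\right\}.$$

**Theorem 1.2 (Main Lower Bound, informal; see Section 4.4).** *Every private protocol for $m$ adaptive counting queries has error $\Omega(\alpha^\star)$. This holds even if only one query is chosen adaptively.*

**Theorem 1.3 (Matching Upper Bound, informal; see Section 5.1).** *Error $\tilde O(\alpha^\star)$ is achievable against adaptive analysts. Error $\tilde O(\sqrt{sN}/\varepsilon)$ is achievable against oblivious analysts.*

The table shows the case $m=N^2$, $\varepsilon=1$, without polylogarithmic factors.

| Setting | Oblivious (upper bound) | Adaptive (tight) |
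|---|---|---|
| $s=1$, $k=\infty$ [NT26] | $\sqrt N$ | $\sqrt N$ |
| $s\le N$, $k=\infty$ | $\sqrt{sN}$ | $s\sqrt N$ |
| $s\ge N$, $k=\infty$ | $\sqrt{sN}$ | $N\sqrt s$ |
| $s\ge N^2$, $k=1$ | $\sqrt{sN}$ | $N\sqrt s$ |

In the second row, the curators gain essentially nothing from cooperating: summing independent copies of the mechanism of [NT26] is optimal. In the local model, error $\xi s$ for a small $\xi$ requires $\Omega(\min\{m,N^2\}/(\xi\varepsilon)^2)$ users against adaptive analysts. Against oblivious analysts, $\tilde O(N/(\xi\varepsilon)^2)$ users suffice.

We next determine the best guarantee that scales with the workload, as the guarantee of [NT26] does.

**Theorem 1.4 (Competitive Ratio, informal; see Section 5.2).** *For adaptive counting queries and $k=\infty$, the optimal competitive ratio against $\gamma_2(Q)\sqrt s/\varepsilon$ is $\tilde\Theta(\min\{\sqrt s,\sqrt N,m^{1/4}\})$.*

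In the local model, the obstruction applies to every finite family of queries.

**Theorem 1.5 (Local Model, informal; see Section 4.5).** *Let $k=1$, $\delta=0$ and $\varepsilon\le1/6$. A protocol for $m\gg\varepsilon^2sN$ adaptive queries from a finite family, with small failure probability, yields a protocol that answers the entire family at once with the same error.*

To prove the main lower bound, we draw the curators' inputs independently from a distribution tilted slightly toward a hidden sign vector $p$. The analyst begins with random queries. Privacy limits the total information in the transcript. Hence $p$ stays mostly hidden, and in some round the curators reveal very little.

In that round the analyst asks a *disguised* query. This query is strongly correlated with $p$, yet conditional on the transcript it is exactly uniform. Its true answer is far from that of a random query. A single curator would notice this with one private test. With several curators, each one's share of the discrepancy lies within its normal fluctuation. They could detect it only by pooling more information than they can afford to reveal in every round.

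Our analyst is computationally unbounded and knows the distribution of the data, though not the records. The usual definition of accuracy allows this. It is essential that the analyst sees the messages: if private channels let the curators emulate a trusted party, then [NT26] applies again.

### Related Works

The closest earlier work is by Bassily [Bas19], who studied adaptive linear queries in the local model with an analyst that sees all messages. He obtained error $\tilde O(\sqrt{sm}/\varepsilon)$ in our normalization. This matches the offline lower bound when the universe is unrestricted, so adaptivity is free in that regime. Theorem 1.2 shows that the same error, capped at $s$, is needed already for $N=\sqrt m$, where oblivious queries are much easier.

For one curator, Bun, Steinke and Ullman [BSU17] separated oblivious from adaptive analysts using search queries. Bun, Gaboardi and Wagaman [BGW26] gave a separation under continual observation. Neither separation uses linear queries. Ullman's lower bound for locally private selection [Ull18] shows that private tests are expensive in the local model, but it concerns fixed queries. We know of no earlier separation between oblivious and adaptive counting queries in the local or multi-curator model.

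Several of our tools are adapted from earlier work:

- Lemma 3.1 is a variant of Jayram's inequality [Jay09], and Corollary 3.2 is a variant of the distributed data processing inequality of [BGMNW16].
- Such inequalities were applied to local privacy in [DuR19, ACST20], and Lemma 4.4 follows that approach.
- The bound on information in terms of privacy goes back to [MMPRTV10].
- The disguised query is built coordinate by coordinate, in the manner of Marton's couplings [Mar96].
- The potential in Lemma 5.1 comes from the analysis of the Widrow–Hoff rule [CLW96].

## 2 Preliminaries

### 2.1 Notational Conventions

- Logarithms are natural. The notation $\tilde O,\tilde\Theta$ hides factors polylogarithmic in $smN/\delta$, and $\gtrsim$ hides an absolute constant.
- For a tuple $Y$, we write $Y_{-i}$ for $Y$ without its $i$th entry.
- The squared Hellinger distance is $H^2(P,P')=1-\sum\sqrt{PP'}=\frac12\sum(\sqrt P-\sqrt{P'})^2$. We use the standard bounds $\mathrm{TV}^2\le2H^2$ and $\|P-P'\|_1^2\le2\,\mathrm{KL}(P\|P')\le2\chi^2(P\|P')$.
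- If the entries of $Y$ are independent, then for any random variable $M$,
$$\sum_iI(Y_i;M)\le I(Y;M)\le\sum_iI(Y_i;M\mid Y_{-i}).\tag{2}$$

### 2.2 Matrix Factorization Norms

The norm $\gamma_2(Q)$ is the least $\gamma$ such that $Q=LR$, where the rows of $L$ have Euclidean norm at most $\gamma$ and the columns of $R$ have Euclidean norm at most $1$. Taking $R=I$ shows that $\gamma_2(Q)\le\sqrt N$ for counting queries.

**Lemma 2.1 ([NTU26, Theorem 1.5], [NT26, Corollary 3.3]).** *There is an online algorithm that, on receiving a nonzero row $q_t$, appends one row to $R_{t-1}$ to form $R_t$ and outputs $\ell_t$ with $\ell_tR_t=q_t$. On every input $Q$, the columns of $R_t$ have norm at most $1$, and $\|\ell_t\|_2\le\gamma(Q)$, where*
$$\gamma(Q)=O\Big(\gamma_2(Q)\,\log\tfrac{2\gamma_2(Q)}{\|q_1\|_\infty}\,\log^3N\Big).$$

We answer zero queries with $0$ and skip them. For counting queries, $\gamma(Q)=\tilde O(\gamma_2(Q))$.

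### 2.3 Interactive Protocols

Each curator has an independent private random tape. In round $t$ the analyst posts $q_t$, and the curators then post a finite sequence $M_t$ of messages from a countable set. Each message is a function of the transcript so far and of the speaker's dataset and tape. The transcript determines who speaks, when the round ends, and the answer $o_t$.

We write $\tau_t$ for the transcript after $t$ rounds. An *oblivious* analyst chooses all queries in advance, possibly at random. An *adaptive* analyst chooses $q_t$ as a randomized function of $\tau_{t-1}$.

**Definition 2.2 (Privacy and accuracy).** Fix a class of analysts. A protocol is *$(\varepsilon,\delta)$-private* against this class if, for every analyst in it, $\tau_m$ is $(\varepsilon,\delta)$-differentially private with respect to one record of one curator. It is *$(\alpha,\beta)$-accurate* if, for every such analyst and every $X$,
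$$\Pr\big[\max_t|o_t-q_t(X)|\le\alpha\big]\ge1-\beta.$$
Here $\alpha$ may depend on $Q$. The protocol *has error $\alpha$* if it is $(\alpha,1/3)$-accurate.

Call a channel from a product set *rectangular* if $\Pr[M\mid X]=\prod_i\lambda_i(M,X_i)$ for nonnegative functions $\lambda_i$. For fixed queries, the channel from $X$ to the transcript $\tau$ is rectangular: $\lambda_i(\tau,X_i)$ is the probability that the $i$th tape is consistent with $\tau$. This has two consequences.

- If the inputs are independent with laws $\mu_i$, then given $\tau$ they are independent with laws proportional to $\mu_i\lambda_i(\tau,\cdot)$.
- Given $\tau$ and the next query $q$, the channel to the next round's messages $M$ is rectangular, with factors $\lambda_i((\tau,q,M),X_i)/\lambda_i(\tau,X_i)$.

### 2.4 Basic Tools for Differential Privacy

We use group privacy [DwR14]: datasets joined by $g$ insertions and deletions give $(g\varepsilon,ge^{g\varepsilon}\delta)$-indistinguishable outputs. The next two lemmas are needed only for the upper bounds. Both assume $\varepsilon\le1$ and $0<\delta<1$.

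**Lemma 2.3 (One curator).** *For $s=1$ there are mechanisms that are $(\varepsilon,\delta)$-private and $(\alpha,\beta)$-accurate against adaptive analysts, with*

1. *$\alpha=\gamma(Q)\operatorname{polylog}(m/\beta\delta)/\varepsilon$ for linear queries [NT26, Theorem 1.7];*
2. *$\alpha=\sqrt{k/\varepsilon}\,\operatorname{polylog}(kmN/\beta\delta)$ for counting queries on at most $k$ records [HR10, GRU12].*

For the second item, the dataset is padded to size $k$ with a dummy element.

**Lemma 2.4 (Gaussian measurements; see also [FZ21]).** *Suppose each curator posts only values $\langle r,h_i\rangle+\mathcal N(0,\sigma^2)$, for vectors $r$ determined by the transcript. Suppose that on every execution the vectors it uses satisfy $\sum_r r(x)^2\le\Delta^2$ for all $x\in\mathcal U$. If $\sigma=4\Delta\sqrt{\log(2/\delta)}/\varepsilon$, the protocol is $(\varepsilon,\delta)$-private against adaptive analysts.*

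*Proof.* For a fixed neighboring pair, the privacy loss is the sum of a drift of at most $\Delta^2/2\sigma^2\le\varepsilon/2$ and a martingale. The martingale has conditionally Gaussian increments of total variance at most $\Delta^2/\sigma^2$. So the loss exceeds $\varepsilon$ with probability at most $\exp(-\varepsilon^2\sigma^2/8\Delta^2)\le\delta$. ∎

Our protocols can round their real-valued messages to a fine grid. This preserves privacy and has a negligible effect on the error.

## 3 Comparing Product Inputs to a Protocol

This technical section shows that a protocol which reveals little under one product distribution behaves almost identically under all nearby product distributions.

**Lemma 3.1.** *Let $W$ be a distribution, and let $g_1,\dots,g_s$ be functions into $[-1,1]$. Suppose that $W_S=W\prod_{i\in S}(1+g_i)$ is a probability distribution for every $S\subseteq[s]$. Then*
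$$H^2(W,W_{[s]})\le2\sum_i\mathbb E_W\,g_i^2.$$

*Proof.* Let $L_\pm=\prod_i(1\pm g_i)\ge0$. Expanding $L_-=\prod_i(2-(1+g_i))$ and using the hypothesis gives $\mathbb E L_-=(2-1)^s=1$. Hence $\mathbb E\sqrt{L_-}\le1$. By the AM–GM inequality,
$$\sqrt{L_+}+\sqrt{L_-}\ge2\prod_i(1-g_i^2)^{1/4}\ge2-2\sum_ig_i^2.$$
Taking expectations gives $1-\mathbb E\sqrt{L_+}\le2\sum_i\mathbb E g_i^2$. ∎

**Corollary 3.2.** *Let $\mu=\prod_i\mu_i$ and $\nu=\prod_i\nu_i$ be distributions with $\nu_i=(1+f_i)\mu_i$ and $|f_i|\le\theta\le1$. Let $W_\mu,W_\nu$ be the corresponding output laws of a rectangular channel $Y\mapsto M$. Then, with $Y\sim\mu$,*
$$H^2(W_\mu,W_\nu)\le2\sum_i\mathbb E\big[\mathbb E[f_i(Y_i)\mid M]^2\big]\le4\theta^2I(Y;M).$$

*Proof.* Set $g_i=\mathbb E[f_i(Y_i)\mid M]$. The $Y_i$ are independent given $M$. So replacing $\mu_i$ by $\nu_i$ for all $i\in S$ multiplies the output law by $\prod_{i\in S}(1+g_i)$, and Lemma 3.1 gives the first inequality.

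Since $f_i$ has mean zero under $\mu_i$, the value $|g_i|$ is at most $\theta$ times the $\ell_1$ distance between the posterior and the prior of $Y_i$. Pinsker's inequality gives $\mathbb E g_i^2\le2\theta^2I(Y_i;M)$. Now apply (2). ∎

## 4 Lower Bound on Error for Adaptive Query Release

In Sections 4.1–4.4 we fix a protocol that is $(\varepsilon,\delta)$-private against oblivious analysts, with $\varepsilon\le1$ and $\delta\le\varepsilon^2/N$.

### 4.1 The Hard Distributions

The construction has positive integer parameters $d,b,w$ and a bias $\rho\in(0,1/8]$. Put $\eta=10^{-6}$ and $\kappa=150(w\varepsilon)^2$. We assume the following conditions, and choose parameters satisfying them in Section 4.4:
$$2d\le N,\qquad bw\le k,\qquad w\varepsilon\le1,\tag{P1}$$
$$d\ge1/\eta,\qquad s\rho^2\ge1/\eta,\tag{P2}$$
$$b\kappa\le\eta d,\qquad s\rho^2b\kappa\le\eta\min\{m,d^2\}.\tag{P3}$$

Identify $2d$ universe elements with the signed basis vectors $\mathcal Y=\{\pm e_1,\dots,\pm e_d\}$. Curator $i$ receives a tuple $Y_i=(y_{i1},\dots,y_{ib})\in\mathcal Y^b$, and its dataset consists of $w$ copies of each entry. Write $z(Y_i)=\sum_\ell y_{i\ell}$ and $Z=\sum_iz(Y_i)$.

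A vector $u\in\{\pm1\}^d$ represents the counting query $y\mapsto(1+\langle u,y\rangle)/2$, extended by zero outside $\mathcal Y$. Its answer is
$$\tfrac w2\big(sb+\langle u,Z\rangle\big).\tag{3}$$

Let $U$ be the uniform distribution on $\mathcal Y^b$. For $p\in\{\pm1\}^d$ define
$$D_p=(1+\rho\phi_p)\,U,\qquad\phi_p(Y_i)=\sin\frac{\langle p,z(Y_i)\rangle}{\sqrt b}.$$
This is a probability distribution because $\phi_p$ is odd. The sine keeps the density within $1\pm\rho$ while shifting the mean of $\langle p,z\rangle$ by about $\rho\sqrt b$.

Draw $p$ uniformly, and then draw $Y_1,\dots,Y_s$ independently from $D_p$. Let $\Gamma=\mathbb E\langle p,Z\rangle$.

**Lemma 4.1 (Moments).** *We have $\Gamma\ge0.4\,s\rho\sqrt b$, and*
$$\mathbb E(\langle p,Z\rangle-\Gamma)^2\le9\eta\Gamma^2,\qquad\mathbb E\|Z\|_2^2\le\Big(\frac{6.25}{s\rho^2}+\frac1d\Big)\Gamma^2\le9\eta\Gamma^2.$$

*Proof.* Fix $p$ and let $a=1/\sqrt b$. Under $U$, the variable $S=\langle p,z\rangle$ is a sum of $b$ uniform signs. Differentiating $\mathbb E_U\cos(aS)=\cos^ba$ in $a$ gives
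$$\mathbb E_{D_p}S=\rho\,\mathbb E_U[S\sin(aS)]=\rho b\sin a\,\cos^{b-1}a\ge0.4\rho\sqrt b.$$
Here we used $\sin a\ge0.8a$ and $\cos^{b-1}a\ge(1-\frac1{2b})^{b-1}\ge\frac12$.

Even functions have the same mean under $D_p$ and $U$, so $\mathbb E_{D_p}S^2=\mathbb E_{D_p}\|z\|_2^2=b$. By symmetry among the coordinates, $\mathbb E[Z\mid p]=\Gamma p/d$. Independence of the curators now gives $\mathbb E(\langle p,Z\rangle-\Gamma)^2\le sb$ and $\mathbb E\|Z\|_2^2\le sb+\Gamma^2/d$. Finally $sb\le6.25\,\Gamma^2/(s\rho^2)$, and we apply (P2). ∎

### 4.2 What Random Queries Reveal

In the *random experiment*, we draw $(p,Y)$ as above and ask $m$ independent uniform queries $u^1,\dots,u^m\in\{\pm1\}^d$. This analyst is oblivious. The next lemma is our only use of privacy in the main lower bound.

**Lemma 4.2 (One entry).** *Fix all entries of $Y_i$ except $y_{i\ell}$. Let $y_{i\ell}$ be uniform, let $Y_{-i}$ have any distribution independent of it, and ask uniform queries. Then $I(y_{i\ell};\tau_m)\le\kappa$. Moreover, the posterior $\pi$ of $y_{i\ell}$ given $\tau_m$ satisfies*
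$$\mathbb E\sum_{j=1}^d\big(\pi(e_j)-\pi(-e_j)\big)^2\le\kappa/d.$$

*Proof.* Let $P_y$ be the law of $\tau_m$ when $y_{i\ell}=y$, and let $\bar P$ be the average of these laws. Changing $y$ takes $w$ deletions followed by $w$ insertions. By group privacy and averaging, $P_y$ and $\bar P$ are $(\varepsilon_1,\delta_1)$-indistinguishable, where $\varepsilon_1=2w\varepsilon\le2$ and $\delta_1=2we^2\delta$.

Let $r_y=P_y/\bar P\in[0,2d]$, and let $\xi$ be the distance from $r_y$ to the interval $[e^{-\varepsilon_1},e^{\varepsilon_1}]$. Apply indistinguishability to the events $\{r_y>e^{\varepsilon_1}\}$ and $\{r_y<e^{-\varepsilon_1}\}$. This gives $\mathbb E_{\bar P}\,\xi\le2\delta_1$. Since $\xi\le2d$,
$$\chi^2(P_y\|\bar P)=\mathbb E_{\bar P}(r_y-1)^2\le2(e^{\varepsilon_1}-1)^2+8d\delta_1\le82(w\varepsilon)^2+60w\varepsilon^2\le\kappa.$$

The information bound follows from $\mathrm{KL}\le\chi^2$. For the second claim, note that $\pi(y)=r_y/2d$. The sum is therefore at most $2\sum_y(r_y-1)^2/(2d)^2$, whose mean is at most $\kappa/d$. ∎

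**Lemma 4.3 (A quiet round).** *In the random experiment there is a round $t\le m$ with*
$$I(Y;M_t\mid p,\tau_{t-1},u^t)\le2sb\kappa/m.$$

*Proof.* Fix $p$, $i$ and $Y_{-i}$. Let $K_{Y_i}$ be the law of $\tau_m$, and let $K_U$ be its average over $Y_i\sim U$. When $Y_i\sim D_p$, the information between $Y_i$ and $\tau_m$ is at most
$$\mathbb E_{D_p}\mathrm{KL}(K_{Y_i}\|K_U)\le2\,\mathbb E_U\mathrm{KL}(K_{Y_i}\|K_U)\le2b\kappa.$$
For the last step, the expectation under $U$ equals the mutual information for uniform $Y_i$, so (2) and Lemma 4.2 apply.

Using (2) across the curators gives $I(Y;\tau_m\mid p)\le2sb\kappa$. Each $u^t$ is independent of $(p,Y,\tau_{t-1})$. By the chain rule, the $m$ quantities in the statement sum to $I(Y;\tau_m\mid p)$. ∎

**Lemma 4.4 (The vector $p$ stays hidden).** *In the random experiment,*
$$\sum_{j=1}^d\mathbb E\big[\mathbb E[p_j\mid\tau_m,p_{-j}]^2\big]\le32\,s\rho^2b\kappa/d.$$

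*Proof.* Let $P_p$ be the law of $\tau_m$ given $p$, and let $p^j$ be $p$ with coordinate $j$ flipped. Given $p_{-j}$, the $j$th term equals
$$\frac12\sum_\tau\frac{(P_p(\tau)-P_{p^j}(\tau))^2}{P_p(\tau)+P_{p^j}(\tau)}\le2H^2(P_p,P_{p^j}).$$

Fix $p$ and put $F_j=\phi_{p^j}-\phi_p$. The channel $Y\mapsto\tau_m$ is rectangular, because the uniform queries contribute only a constant factor. The first inequality of Corollary 3.2 gives $H^2(P_p,P_{p^j})\le2\sum_i\mathbb E g_{ij}^2$, where
$$g_{ij}=\mathbb E\left[\frac{\rho F_j(Y_i)}{1+\rho\phi_p(Y_i)}\,\middle|\,\tau_m\right].$$
It remains to show that $\sum_j\mathbb E g_{ij}^2\le8\rho^2b\kappa/d$ for each $i$.

Let $\tilde{\mathbb E}$ denote expectation when $Y_i\sim U$ and the other inputs are still drawn from $D_p$. Changing measure gives
$$\mathbb E g_{ij}^2=\rho^2\,\tilde{\mathbb E}\left[\frac{\tilde{\mathbb E}[F_j\mid\tau_m]^2}{\tilde{\mathbb E}[1+\rho\phi_p\mid\tau_m]}\right]\le2\rho^2\,\tilde{\mathbb E}\big[\tilde{\mathbb E}[F_j\mid\tau_m]^2\big].\tag{4}$$

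Drop the index $i$ from the entries of $Y_i$. Switching from $p$ to $p^j$ one entry at a time gives $F_j=\sum_{\ell=1}^bF_{j\ell}$, where
$$F_{j\ell}=\sin\frac{B_{j\ell}+\langle p^j,y_\ell\rangle}{\sqrt b}-\sin\frac{B_{j\ell}+\langle p,y_\ell\rangle}{\sqrt b},\qquad B_{j\ell}=\sum_{r<\ell}\langle p^j,y_r\rangle+\sum_{r>\ell}\langle p,y_r\rangle.$$
For fixed $y_{-\ell}$, the function $F_{j\ell}$ vanishes unless $y_\ell=\pm e_j$. At those two points it takes opposite values, of magnitude at most $2/\sqrt b$. If $\pi$ is the posterior of $y_\ell$ given $(\tau_m,y_{-\ell})$, then
$$\big|\tilde{\mathbb E}[F_{j\ell}\mid\tau_m,y_{-\ell}]\big|\le\tfrac2{\sqrt b}\,|\pi(e_j)-\pi(-e_j)|.$$

Jensen's inequality and Lemma 4.2 now give $\sum_j\tilde{\mathbb E}[\tilde{\mathbb E}[F_{j\ell}\mid\tau_m]^2]\le4\kappa/(bd)$. By Cauchy–Schwarz over the $b$ values of $\ell$,
$$\sum_j\tilde{\mathbb E}\big[\tilde{\mathbb E}[F_j\mid\tau_m]^2\big]\le4b\kappa/d.$$
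Substituting this into (4) completes the proof. ∎

### 4.3 A Disguised Query

Fix the round $t$ from Lemma 4.3, and write $\tau=\tau_{t-1}$. The *disguised experiment* draws $(p,Y)$ as before and uses the following analyst.

> **Algorithm 1: The analyst $A_p$.**
>
> 1. Ask $t-1$ independent uniform queries, and observe the transcript $\tau$.
> 2. For $j=1,\dots,d$, compute $\hat p_j=\mathbb E[p_j\mid\tau,v_1,\dots,v_{j-1}]$. With fresh randomness, draw $v_j\in\{\pm1\}$ with mean $(p_j-\hat p_j)/2$.
> 3. Ask the query $v$ and stop.

The expectation in step 2 refers to the joint distribution constructed so far, in which $p$ is uniform. Thus $\hat p_j$ is a fixed function of $(\tau,v_{<j})$.

**Lemma 4.5 (The curators do not notice).** *The laws of $\tau_t$ in the two experiments are within total variation distance $24\sqrt\eta$.*

*Proof.* By construction, $\mathbb E[v_j\mid\tau,v_{<j}]=0$. Hence $v$ is uniform and independent of $\tau$, so $(\tau,v)$ has the same law as $(\tau,u^t)$.

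In both experiments, the last query is independent of the inputs and tapes given $(p,\tau)$. So, given $p$, $\tau$ and the last query $u$, the input $Y$ has the same product law $\mu_{p,\tau}$ in both. Its $i$th factor is proportional to $D_p\lambda_i(\tau,\cdot)$. Let $W_{p,\tau,u}$ be the resulting law of $M_t$, and let $J(p,\tau,u)$ be the information between $Y$ and $M_t$ under this conditioning.

For any $p'$, the ratio of the $i$th factors of $\mu_{p',\tau}$ and $\mu_{p,\tau}$ lies between $(\frac{1-\rho}{1+\rho})^2$ and $(\frac{1+\rho}{1-\rho})^2$. Since $\rho\le1/8$, it is within $6\rho$ of $1$. Corollary 3.2 gives
$$\mathrm{TV}(W_{p,\tau,u},W_{p',\tau,u})^2\le288\rho^2J(p,\tau,u)\qquad\text{for every }p'.\tag{5}$$

Couple the experiments so that $\tau$ and the last query agree. Let $p$ be the hidden vector in the random experiment and $p'$ the one in the disguised experiment. The right side of (5) does not involve $p'$. By Jensen's inequality, Lemma 4.3 and (P3), the distance between the laws of $\tau_t$ is at most
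$$\sqrt{288\rho^2\cdot2sb\kappa/m}\le24\sqrt\eta.\qquad∎$$

**Lemma 4.6 (The true answer changes).** *In the random experiment, $\mathbb E|\langle u^t,Z\rangle|\le3\sqrt\eta\,\Gamma$. In the disguised experiment, $\mathbb E|\langle v,Z\rangle-\Gamma/2|\le13\sqrt\eta\,\Gamma$.*

*Proof.* The first claim follows from $\mathbb E\langle u^t,Z\rangle^2=\mathbb E\|Z\|_2^2$ and Lemma 4.1. For the second, write
$$\langle v,Z\rangle-\frac\Gamma2=\frac{\langle p,Z\rangle-\Gamma}2+\sum_j\Big(v_j-\frac{p_j-\hat p_j}2\Big)Z_j-\frac{\langle\hat p,Z\rangle}2.$$
We bound the expected absolute value of each term.

The first term contributes at most $1.5\sqrt\eta\,\Gamma$, by Lemma 4.1. Given $(p,Y,\tau)$, the second is a sum of martingale differences with total variance at most $\|Z\|_2^2$. It contributes at most $3\sqrt\eta\,\Gamma$.

For the third term, note that $v_{<j}$ is generated from $(\tau,p_{<j})$ and fresh randomness. It is therefore independent of $p_j$ given $(\tau,p_{-j})$. Two applications of Jensen's inequality give
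$$\mathbb E\hat p_j^2\le\mathbb E\big[\mathbb E[p_j\mid\tau,p_{-j}]^2\big]\le\mathbb E\big[\mathbb E[p_j\mid\tau_m,p_{-j}]^2\big],$$
where the last expression refers to the random experiment. By Lemmas 4.1 and 4.4 and (P3),
$$\mathbb E\|\hat p\|_2^2\cdot\mathbb E\|Z\|_2^2\le\Big(\frac{200\,b\kappa}d+\frac{32\,s\rho^2b\kappa}{d^2}\Big)\Gamma^2\le232\,\eta\Gamma^2.$$
By Cauchy–Schwarz, the third term contributes at most $8\sqrt\eta\,\Gamma$. ∎

### 4.4 The Main Lower Bound

**Theorem 1.2 (Main Lower Bound, formal).** *There are absolute constants $c,C>0$ with the following property. Let $s,m,N\ge C$, $1\le k\le\infty$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon^2/N$. Consider a protocol for $m$ counting queries that is $(\varepsilon,\delta)$-private against oblivious analysts. If it has error $\alpha$ against all analysts that choose at most one query adaptively, then $\alpha\ge c\,\alpha^\star$.*

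*Proof.* We first show that (P1)–(P3) imply $\alpha>w\Gamma/16$. Suppose otherwise, and let $\tilde o=2o_t/w-sb$.

Accuracy holds for each fixed $p$ and $Y$, so it holds on average in both experiments. By (3), with probability at least $2/3$, the value $\tilde o$ is within $\Gamma/8$ of the inner product of $Z$ with the $t$th query. Applying Markov's inequality at $\Gamma/8$ to Lemma 4.6 gives
$$\Pr_{\text{random}}[\tilde o<\Gamma/4]\ge\tfrac23-0.024,\qquad\Pr_{\text{disguised}}[\tilde o<\Gamma/4]\le\tfrac13+0.104.$$
These probabilities differ by more than $0.2$. But $\tilde o$ is a function of $\tau_t$, so by Lemma 4.5 they differ by at most $0.024$. This contradiction shows that
$$\alpha>w\Gamma/16\ge ws\rho\sqrt b/40.$$

Now set $d=\lfloor N/2\rfloor$, $T=\min\{m,d^2\}$, $w=\min\{k,\lfloor1/\varepsilon\rfloor\}$, and
$$b=\Big\lfloor\min\Big\{\frac kw,\frac{\eta d}{150},\frac{\eta^2T}{150}\Big\}\Big\rfloor,\qquad\rho=\min\Big\{\frac18,\sqrt{\frac{\eta T}{sb\kappa}}\Big\}.$$
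For large $C$ we have $b\ge1$ and $d\ge1/\eta$. Conditions (P1) and (P3) hold by construction, since $\kappa\le150$. Also $s\rho^2=\min\{s/64,\ \eta T/(b\kappa)\}\ge1/\eta$, which gives (P2). With these choices,
$$ws\rho\sqrt b=\min\Big\{\frac{sw\sqrt b}8,\ \frac1\varepsilon\sqrt{\frac{\eta sT}{150}}\Big\}.$$

The second term is $\gtrsim\min\{\sqrt{sm},N\sqrt s\}/\varepsilon\ge\alpha^\star$. If $w=k$, the first term is at least $sk/8$. Otherwise $w\ge1/(2\varepsilon)$, and
$$sw\sqrt b\gtrsim\min\big\{s\sqrt{k/\varepsilon},\ s\sqrt N/\varepsilon,\ s\sqrt T/\varepsilon\big\}\gtrsim\alpha^\star.\qquad∎$$

### 4.5 Arbitrary Query Families in the Local Model

Under pure local privacy, the analyst can exhaust a protocol's dependence on the data. After that point, its answers to all queries can be predicted from the transcript.

**Theorem 1.5 (Local Model, formal).** *Let $k=1$ and $\varepsilon\le1/6$, and let $\mathcal Q$ be a finite family of queries. Suppose a protocol is $(\varepsilon,0)$-private and $(\alpha,\beta)$-accurate for $m$ adaptive queries from $\mathcal Q$, where $\alpha$ is a fixed number. Then there is an $(\varepsilon,0)$-private local protocol that outputs values $\hat o(q)$ such that, for every $X$,*
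$$\Pr\Big[\max_{q\in\mathcal Q}|\hat o(q)-q(X)|>\alpha\Big]\le\frac{5\beta}2+O\Big(\frac{\varepsilon^2sN}m\Big).$$

*Proof.* By pure privacy, the same transcripts are possible on all datasets. Let $W_{X,\tau,q}$ be the law of the next round's messages on dataset $X$, after transcript $\tau$ and query $q$. Call $q$ *live* at $\tau$ if $\mathrm{TV}(W_{X',\tau,q},W_{X'',\tau,q})>1/10$ for some datasets $X',X''$. This property does not depend on the actual data.

The new protocol runs the given one, and asks the first live query for as long as one exists. It gives up if it uses all $m$ rounds. Otherwise it stops at a transcript $\tau$ with no live query. It then sets $\hat o(q)$ to a median of the answer under $W_{\emptyset,\tau,q}$, where $\emptyset$ is the empty dataset. Privacy follows by post-processing.

We first bound the number of rounds on a dataset $X$. There are $sN$ datasets $X'$ that differ from $X$ at exactly one curator. For each of them write $W_{X',\tau,q}=(1+g_{X'})W_{X,\tau,q}$. The ratio $1+g_{X'}$ is a quotient of two transcript likelihood ratios. It therefore lies in $[e^{-4\varepsilon},e^{4\varepsilon}]$, and $|g_{X'}|\le1$.

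If $q$ is live, the law for some dataset is at distance more than $1/20$ from $W_{X,\tau,q}$. Its squared Hellinger distance then exceeds $1/800$. By rectangularity and Lemma 3.1, $\sum_{X'}\mathbb E g_{X'}^2\ge1/1600$. Since $g-\log(1+g)\ge g^2/4$ on $(-1,1]$ and $\mathbb Eg_{X'}=0$, every round satisfies
$$\sum_{X'}\mathrm{KL}(W_{X,\tau,q}\,\|\,W_{X',\tau,q})\ge1/6400.$$

For each $X'$, the divergence between the full transcripts is at most $2\varepsilon(e^{2\varepsilon}-1)\le5\varepsilon^2$ [DwR14]. By the chain rule, the expected number of rounds is $O(\varepsilon^2sN)$. So the protocol gives up with probability $O(\varepsilon^2sN/m)$.

Suppose it stops earlier, and $|\hat o(q)-q(X)|>\alpha$ for some $q$. By the choice of a median, the answer under $W_{\emptyset,\tau,q}$ misses $q(X)$ by more than $\alpha$ with probability at least $1/2$. Since $q$ is not live, the same happens under $W_{X,\tau,q}$ with probability at least $2/5$. An analyst that knows $X$ can ask the live queries and then this $q$. By accuracy, this case has probability at most $5\beta/2$. ∎

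## 5 Adaptive Query Release with Several Curators

### 5.1 Worst-Case Counting Queries

**Theorem 1.3 (Matching Upper Bound, formal).** *Let $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2/N$. There are two protocols for $m$ counting queries, both $(\varepsilon,\delta)$-private against adaptive analysts. One has error $\tilde O(\alpha^\star)$ against adaptive analysts. The other has error $\tilde O(\sqrt{sN}/\varepsilon)$ against oblivious analysts.*

*Proof.* We attain each term of $\alpha^\star$ separately. In each case the answer is the sum of the curators' estimates.

- Each curator answers each query with fresh Gaussian noise. Lemma 2.4 with $\Delta=\sqrt m$ gives error $\tilde O(\sqrt{sm}/\varepsilon)$.
- Each curator posts its histogram once with Gaussian noise, so that $\Delta=1$. The error on every counting query is at most the $\ell_1$ norm of the total noise, which is $\tilde O(N\sqrt s/\varepsilon)$. On a query fixed in advance, the error is Gaussian with variance at most $sN\sigma^2$. A union bound then gives the oblivious guarantee.
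- Each curator runs a mechanism from Lemma 2.3 with $\beta=1/(3s)$. From the viewpoint of one curator, the analyst and the other curators together form an adaptive analyst. So privacy and accuracy hold for each copy. The two mechanisms give total errors $\tilde O(s\sqrt N/\varepsilon)$ and $\tilde O(s\sqrt{k/\varepsilon})$. The second is needed only when $k\le N/\varepsilon$, in which case $\log k$ is absorbed by $\tilde O$.
- Answering $0$ has error $sk$. ∎

### 5.2 Competitive Protocols

Summing copies of the mechanism of [NT26] gives error $\tilde O(\gamma(Q)s/\varepsilon)$. We give two protocols that do better when $s$ is large. Both use the online factorization of Lemma 2.1 and post only Gaussian measurements.

The first protocol subtracts a small multiple of the earlier measurements from each query and measures what remains. A larger multiple saves privacy, while a smaller one limits how much of the old noise an analyst can exploit.

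> **Algorithm 2: Residual measurements.** Let $\zeta=m^{-1/2}$, and take $\sigma$ from Lemma 2.4 with $\Delta=m^{1/4}$. On query $q_t$:
>
> 1. Compute $\ell_t$, pad it with zeros to lie in $\mathbb R^m$, and set $a_t=\ell_t/\|\ell_t\|_2$.
> 2. Set $r_t=q_t/\|\ell_t\|_2-\zeta\sum_{j<t}\langle a_t,a_j\rangle r_j$.
> 3. Each curator posts $\langle r_t,h_i\rangle+\mathcal N(0,\sigma^2)$. Let $c_t$ be the sum of these values.
> 4. Answer $o_t=\|\ell_t\|_2\big(c_t+\zeta\sum_{j<t}\langle a_t,a_j\rangle c_j\big)$.

**Lemma 5.1.** *Against adaptive analysts, Algorithm 2 is $(\varepsilon,\delta)$-private and has error $\tilde O(\gamma(Q)\sqrt s\,m^{1/4}/\varepsilon)$.*

*Proof.* Fix an execution and an element $x\in\mathcal U$. Let $v_1$ be the column of $R_m$ indexed by $x$, so that $\langle a_t,v_1\rangle=q_t(x)/\|\ell_t\|_2$. Define $v_{t+1}=v_t-\zeta r_t(x)a_t$. Step 2 says that $r_t(x)=\langle a_t,v_t\rangle$, and hence
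$$\|v_{t+1}\|_2^2=\|v_t\|_2^2-(2\zeta-\zeta^2)\,r_t(x)^2.$$
Since $\|v_1\|_2\le1$, we get $\sum_tr_t(x)^2\le1/\zeta=\Delta^2$. Privacy follows from Lemma 2.4.

Let $\xi_t\sim\mathcal N(0,s\sigma^2)$ be the total noise in $c_t$, and let $S_t=\sum_{j\le t}\xi_ja_j$. Steps 2 and 4 give
$$o_t-q_t(X)=\|\ell_t\|_2\big(\xi_t+\zeta\langle a_t,S_{t-1}\rangle\big).$$
The vector $a_t$ is fixed before $\xi_t$ is drawn, so $S_t$ is a martingale with $\mathbb E\|S_m\|_2^2\le ms\sigma^2$. By Doob's inequality, $\zeta\max_t\|S_t\|_2\le\sigma\sqrt{6s}$ with probability at least $5/6$. With the same probability, $\max_t|\xi_t|\le\sigma\sqrt{2s\log(12m)}$. The error bound follows. ∎

**Lemma 5.2.** *There is a protocol that, against adaptive analysts, is $(\varepsilon,\delta)$-private and has error $\tilde O(\gamma(Q)\sqrt{sN}/\varepsilon)$.*

*Proof.* Let $A_t$ be the $N\times N$ identity matrix stacked above $R_t$. Each curator measures each row of $A_t$ once, when that row first appears. Lemma 2.4 applies with $\Delta=\sqrt2$.

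Let $h=\sum_ih_i$, so that the summed measurements at time $t$ are $A_th+\xi$. Put $V_t=I+R_t^{\mathsf T}R_t$ and $G_t=A_t^{\mathsf T}\xi$. The least squares estimate of $h$ is $\hat h_t=h+V_t^{-1}G_t$, and we answer $o_t=\langle q_t,\hat h_t\rangle$. Since $R_t^{\mathsf T}R_t\preceq V_t$ and $V_t\succeq I$,
$$|o_t-q_t(X)|\le\|\ell_t\|_2\,\|R_tV_t^{-1}G_t\|_2\le\gamma(Q)\sqrt{G_t^{\mathsf T}V_t^{-1}G_t}\le\gamma(Q)\|G_t\|_2.$$

Each row is fixed before its noise is drawn. So $G_t$ is a martingale, and $\mathbb E\|G_m\|_2^2=s\sigma^2\,\mathbb E\|A_m\|_F^2\le2Ns\sigma^2$. Doob's inequality completes the proof. ∎

**Theorem 1.4 (Competitive Ratio, formal).** *Let $k=\infty$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2/N$, and let $s,m,N$ exceed a sufficiently large absolute constant. Put $\Lambda^\star=\min\{\sqrt s,\sqrt N,m^{1/4}\}$. Against adaptive analysts:*

1. *Some $(\varepsilon,\delta)$-private protocol for linear queries has error $\tilde O(\Lambda^\star\gamma(Q)\sqrt s/\varepsilon)$. For counting queries this is $\tilde O(\Lambda^\star\gamma_2(Q)\sqrt s/\varepsilon)$.*
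2. *If an $(\varepsilon,\delta)$-private protocol for counting queries has error $\Lambda\gamma_2(Q)\sqrt s/\varepsilon$, then $\Lambda\gtrsim\Lambda^\star$.*

*Proof.* For the first part, choose the best of the three protocols above according to $s$, $N$ and $m$.

For the second part, let $N'=\lfloor\min\{s,N,\sqrt m\}\rfloor$. Restrict the datasets and queries to $N'$ universe elements. Then $\gamma_2(Q)\le\sqrt{N'}$, so the protocol has error $\Lambda\sqrt{sN'}/\varepsilon$. By Theorem 1.2, this error is
$$\gtrsim\frac{\sqrt s}\varepsilon\min\{\sqrt m,N',\sqrt{sN'}\}=\frac{N'\sqrt s}\varepsilon.$$
Hence $\Lambda\gtrsim\sqrt{N'}\gtrsim\Lambda^\star$. ∎

## AI Use Statement

This paper was written by an AI model. Its proofs have not been refereed or machine-checked.
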